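\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\RR}{\mathcal R}
\newcommand{\ep}{\varepsilon}
\newcommand{\mm}{\mathfrak m}
\newcommand{\pp}{\mathbf p}
\newcommand{\B}{\mathsf B}
\newcommand{\Div}{\operatorname{Div}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Tide Equations with L\'evy White Noise]{A Sharp Noise Threshold for the Tidal Dynamics Equation and Triviality under L\'evy White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how rough an additive L\'evy noise in the two-dimensional tidal dynamics model can be. The model is well posed for every L\'evy process with values in $\mathbb H^{-1}$. This fails in $\mathbb H^{-s}$ for every $s>1$: a L\'evy white noise admits no solution near any of its jumps, and none anywhere if it has a Gaussian part. When such a noise is mollified in space at scale $\ep$, the random part of every space-time average of the flow vanishes as $\ep\to0$, without any symmetry or moment assumption. For symmetric pure jump noise, under logarithmic moment conditions on the small jumps, we identify the limit as the noise-free tide and compute the first correction. For isotropic $p$-stable noise this correction is Gaussian and of order $|\log\ep|^{p/2-1}$. For symmetric compound Poisson noise we show that each jump nevertheless leaves a spike in the elevation whose $L^2$ norm does not vanish.
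\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Ocean tides are generated by a regular astronomical force, but the currents in a basin also respond to winds, pressure disturbances and unresolved eddies. These are commonly represented by a noise, and a noise with jumps is natural when they come in short bursts. If the bursts are localised in space as well, the simplest idealisation is a noise which is white in both variables. We ask whether quadratic bottom friction permits this idealisation.

The model is that of Marchuk and Kagan \cite{MK}. Manna, Menaldi and Sritharan \cite{MMS} solved it with trace class Gaussian noise. Agarwal, Manna and Mukherjee \cite{AMM} treated L\'evy noise and an initial value control problem, and Ganguly and Sundar \cite{GS} recently obtained large and moderate deviations for jump noise. In these works the noise takes values in $\mathbb L^2$ and the proofs rest on energy estimates. We show that for additive noise the well-posedness theorem of \cite{AMM} can be improved by exactly one derivative, and we describe what happens to its solutions when the noise approaches a white noise.

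Section \ref{model} fixes the model, and Section \ref{setting} contains the functional setting. Existence is proved in Section \ref{exist} and non-existence in Section \ref{nonexist}. Section \ref{impulse} studies a single impulse, and Section \ref{limits} contains the limit theorems. An estimate for a scalar equation is proved in the Appendix.

Let $\OO\subset\R^2$ be a smooth bounded domain and $\OO_T=(0,T)\times\OO$. With $b(v)=|v|v$, and with the coefficients and deterministic data of Section \ref{model}, consider
\begin{align}
&du+[Au+\gamma b(u+w^0)+g\nabla z]\,dt=f\,dt+dL,\label{e1}\\
&dz+\Div(hu)\,dt=0,\label{e2}\\
&u|_{\partial\OO}=0,\qquad u(0)=u_0,\qquad z(0)=z_0.\label{e3}
\end{align}
Let $\lambda$ be a L\'evy measure on $\R^2\setminus\{0\}$. Let $N$ be a Poisson random measure with atoms $\pp=(s,y,m)\in\OO_T\times\R^2$ and intensity $d\pp=ds\,dy\,\lambda(dm)$, and put $\tilde N=N-d\pp$. Let $W$ be an independent $\R^2$-valued Gaussian white noise on $\OO_T$ with covariance matrix $Q\ge0$. The corresponding \emph{L\'evy white noise} is
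\begin{equation}\label{xi}
\xi(\eta)=W(\eta)+\int_{|m|\le1}m\cdot\eta(s,y)\,\tilde N(d\pp)+\int_{|m|>1}m\cdot\eta(s,y)\,N(d\pp).
\end{equation}
It is the time derivative of a L\'evy process which takes values in $\mathbb H^{-s}(\OO)$ for every $s>1$.

\begin{theorem}\label{T1}
{\rm(i)} For every $\mathbb H^{-1}(\OO)$-valued L\'evy process $L$, the system \eqref{e1}--\eqref{e3} has a pathwise unique solution in the sense of Definition \ref{sol}. It is adapted, and $u\in L^2(\OO_T)$, $z\in C([0,T];H^{-1}(\OO))$ almost surely.

{\rm(ii)} Let $\partial_tL=\xi$ be a L\'evy white noise. Almost surely, \eqref{e1}--\eqref{e2} have no distributional solution with $u\in L^2_{\rm loc}$ on any open subset of $\OO_T$ containing the position $(s,y)$ of an atom of $N$. If $Q\ne0$ or $\lambda$ is infinite, then almost surely there is none on any non-empty open subset.
\end{theorem}

The condition $u\in L^2_{\rm loc}$ says just that the friction is locally integrable. Part (ii) does not involve the initial data, so the control problem of \cite{AMM} has no admissible control for a non-zero white noise.

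One may still mollify the noise. Fix a smooth probability density $\rho$ supported in the unit disc and let $\rho_\ep^y(x)=\ep^{-2}\rho((x-y)/\ep)$. Replacing each point mass $\delta_y$ in $\xi$, including its Gaussian part, by $\rho_\ep^y|_\OO$ gives an $\mathbb L^2$-valued L\'evy process $L_\ep$. Let $(u_\ep,z_\ep)$ be the solution for $L=L_\ep$ and $(\bar u,\bar z)$ the solution for $L=0$. Write
\[
\ell=\log(1/\ep),\qquad \mm=\min(|m|,1/\ell),\qquad \sigma_\ep^2=\int\mm^2\,\lambda(dm).
\]
For every L\'evy measure, $\sigma_\ep\to0$. The pairing over $\OO_T$ is denoted by $\langle\cdot,\cdot\rangle$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability as $\ep\to0$.

\begin{theorem}\label{T2}
Let $\xi$ be any L\'evy white noise. Allow the deterministic force $f=f_\ep$ to depend on $\ep$, with $\|f_\ep\|_{L^2(\OO_T)}=O(\ell)$. For every $\varphi\in L^\infty(\OO_T;\R^2)$, the difference between $\langle u_\ep,\varphi\rangle$ and its median tends to zero in probability. If $Q=0$, this difference is $O_P(\sigma_\ep)$.
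\end{theorem}

Thus every limit in law of $u_\ep$ as a distribution is deterministic. The theorem does not assert that a limit exists. The next result identifies the limit for symmetric jumps and shows that the order $\sigma_\ep$ is attained. For a flow $w\in L^4(\OO_T)$, the adjoint of the system linearised at $w$ is
\begin{equation}\label{adj}
-\partial_t\psi+A^*\psi+\gamma Db(w)\psi-h\nabla\Psi=\varphi,\qquad -\partial_t\Psi=g\Div\psi,
\end{equation}
with $\psi|_{\partial\OO}=0$, $\psi(T)=0$ and $\Psi(T)=0$. In the linearised system, an impulse $m$ at $(s,y)$ changes $\langle u,\varphi\rangle$ by $\psi(s,y)\cdot m$. In terms of the viscosity $\alpha$ and the friction coefficient $r$, set
\begin{equation}\label{Meff}
c(y)=\frac{4\pi\alpha h(y)}{r},\qquad M_\ep(y,m)=\frac{m}{1+\ell|m|/c(y)}.
\end{equation}

\begin{theorem}\label{T3}
Let $Q=0$ and let $\lambda\neq0$ be symmetric. Let $\varphi\in L^\infty(\OO_T;\R^2)$ and let $\psi$ solve \eqref{adj} with $w=\bar u+w^0$.

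{\rm(i)} If $\int_{|m|\le1}|m|^2\log(1/|m|)\,\lambda(dm)<\infty$, then $u_\ep\to\bar u$ in probability in $L^q(\OO_T)$ for $1\le q<2$.

{\rm(ii)} If $\int_{|m|\le1}|m|^2\log^2|m|\,\lambda(dm)<\infty$, then
\[
\langle u_\ep-\bar u,\varphi\rangle=\int\psi(s,y)\cdot M_\ep(y,m)\,\tilde N(d\pp)+o_P(\sigma_\ep).
\]

{\rm(iii)} If $\lambda$ is finite and $(s_i,y_i,m_i)$ are the atoms of $N$, then
\[
\ell\,\langle u_\ep-\bar u,\varphi\rangle\longrightarrow\sum_ic(y_i)\,\psi(s_i,y_i)\cdot\frac{m_i}{|m_i|}\quad\text{in probability}.
\]
If $\lambda(dm)=|m|^{-2-p}dm$ with $0<p<2$, then $\ell^{1-p/2}\langle u_\ep-\bar u,\varphi\rangle$ converges in law to a centred Gaussian variable with variance
\[
\pi\,\Gamma(p)\Gamma(2-p)\int_{\OO_T}c(y)^{2-p}|\psi(s,y)|^2\,dy\,ds.
\]
\end{theorem}

So the friction reduces each fixed impulse to the size $c(y)/\ell$, and only its direction survives in the current. The elevation keeps more. For an atom $(s_i,y_i,m_i)$ let $\phi_i$ solve $\partial_t\phi_i=\alpha\Delta\phi_i-\gamma(y_i)\phi_i^2$ in $\R^2$ with $\phi_i(0)=|m_i|\rho$.

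\begin{theorem}\label{T4}
Let $Q=0$ and let $\lambda$ be finite and symmetric. The improper integrals
\[
\zeta_i=-h(y_i)\int_0^\infty\frac{m_i}{|m_i|}\cdot\nabla\phi_i(t)\,dt
\]
converge in $L^2(\R^2)$ and are non-zero. Almost surely, for every $t\in(0,T]$,
\[
\Big\|z_\ep(t)-\bar z(t)-\sum_{s_i<t}e^{-gh(y_i)(t-s_i)/\alpha}\,\ep^{-1}\zeta_i\Big(\frac{\cdot-y_i}{\ep}\Big)\Big\|_{L^2(\OO)}\longrightarrow0 .
\]
\end{theorem}

The underlying mechanism is known for the scalar equation $\partial_t\phi=\Delta\phi-|\phi|\phi$ in the plane. Brezis and Friedman \cite{BF} showed that it has no solution starting from a Dirac mass and that mollified Dirac masses are absorbed. Baras and Pierre \cite{BP} explained this in terms of capacity. The logarithmic decay of the mass goes back to Gmira and V\'eron \cite{GV} and to Galaktionov, Kurdyumov and Samarskii \cite{GKS}. Brze\'zniak, Hausenblas and Razafimandimby \cite{BHR} proved existence for reaction-diffusion equations with space-time L\'evy noise below the critical exponent, and noted the connection with \cite{BF}. Triviality under mollified Gaussian white noise was proved for the planar Allen--Cahn equation by Hairer, Ryser and Weber \cite{HRW}. The hypothesis of Theorem \ref{T3}(i) is the small-jump condition found by Chong and Kevei \cite[Theorem 1]{CK} for the linear heat equation in the plane.

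The scalar theory depends on comparison and on $L^1$ contraction, and neither is available for the tide system. Eliminating $z$ produces the term $g\nabla\Div(h\int_0^tu)$, which has the same spatial order as the viscosity. Our two main estimates deal with this term. One is an $L^1$ stability estimate for the friction (Lemma \ref{stab}). The other bounds the effect of one additional impulse on an arbitrary rough flow (Proposition \ref{addone}).

\section{Tidal Dynamics: The Model}\label{model}
The unknown $u$ is the transport vector minus a given extension $w^0$ of its boundary values, and $z$ is the elevation, as in \cite{AMM}. We have $A=-\alpha\Delta+\beta J$ and $A^*=-\alpha\Delta-\beta J$, where $J$ is the rotation by $\pi/2$ and $\beta\in\R$ is the Coriolis parameter. The constants $\alpha,g,r$ are positive. The depth $h\in C^1(\overline\OO)$ is strictly positive, and $\gamma=r/h$. The data are deterministic, with
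\[
u_0\in\mathbb L^2(\OO),\quad z_0\in L^2(\OO),\quad f\in L^2(\OO_T),\quad w^0\in L^4(\OO_T).
\]

The derivative $Db(v)=|v|\,\mathrm{Id}+v\otimes v/|v|$ is globally Lipschitz. Integrating it along a segment gives a symmetric matrix $\B=\B(v_1,v_2)$ with
\begin{equation}\label{secant}
b(v_1)-b(v_2)=\B\,(v_1-v_2),\qquad \omega\le\B\le2\omega,\qquad \frac{|v_1|+|v_2|}8\le\omega\le\frac{|v_1|+|v_2|}2,
\end{equation}
where $\omega=\int_0^1|\theta v_1+(1-\theta)v_2|\,d\theta$. Put $n_w(v)=b(w+v)-b(w)-Db(w)v$. The Lipschitz property of $Db$ yields
\begin{equation}\label{quad}
\begin{gathered}
|b(v_1+v_2)-b(v_1)-b(v_2)|\le C|v_1||v_2|,\qquad |n_w(v)-b(v)|\le C|w||v|,\\
|n_w(v_1)-n_w(v_2)|\le C(|v_1|+|v_2|)|v_1-v_2|.
\end{gathered}
\end{equation}

\section{Functional Setting}\label{setting}
We write $\|\cdot\|_{k,t}$ for the norm of $L^k(\OO_t)$, $\|\cdot\|_k=\|\cdot\|_{k,T}$, and $\|\cdot\|_{L^k}$ for norms in space only. Let $S(t)=e^{\alpha t\Delta}$ be the Dirichlet heat semigroup, and set
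\[
GF(t)=\int_0^tS(t-s)F(s)\,ds,\qquad IF(t)=\int_0^tF(s)\,ds.
\]
The kernel of $S$ is dominated by the heat kernel of $\R^2$. Hence $\|S(t)\|_{L^1\to L^k}\le Ct^{1/k-1}$, and by Young's inequality
\begin{equation}\label{young}
G,G^*:L^j(\OO_T)\to L^k(\OO_T)\quad\text{if }0\le1/j-1/k<1/2 .
\end{equation}
Maximal regularity \cite{DHP} gives $\|\partial_tG^*F\|_k+\|\nabla^2G^*F\|_k\le C\|F\|_k$ for $1<k<\infty$. The adjoint $G_2$ of $\nabla\Div G^*$ is therefore bounded on these spaces. It equals $G\nabla\Div$ on $L^2(0,T;\mathbb H^1_0)$ and commutes with delays in time. It is also \emph{causal}: $G_2F$ on $\OO_t$ depends only on $F$ on $\OO_t$. Define
\[
Ku=-\beta JGu+gG_2(hIu).
\]

\begin{lemma}\label{lin}
Let $1<k<\infty$.
\begin{enumerate}
\item[(a)] $\|Ku\|_k\le C\|u\|_{L^1(0,T;L^k)}$ and $\|Ku\|^k_{k,t}\le C\int_0^t\|u\|_{k,s}^k\,ds$.
\item[(b)] $\RR=(1-K)^{-1}$ is bounded and causal on $L^k(\OO_T)$. The same holds for $(1-K+G\mathsf D)^{-1}$ if $k\ge4/3$ and $\mathsf D\in L^4(\OO_T)$ is a matrix field.
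\item[(c)] $\RR G=G+\mathcal P$, where $\|\mathcal PF\|^k_{k,t}\le C\int_0^t\|F\|_{1,s}^k\,ds$.
\end{enumerate}
\end{lemma}
\begin{proof}
By causality, $\|Ku\|_{k,t}\le C(\|Gu\|_{k,t}+\|Iu\|_{k,t})$, which gives (a). Divide $(0,T)$ into intervals of length $\delta$. Then $K$ and $G\mathsf D$ are block triangular. By (a) and Young's inequality their diagonal blocks have norms $O(\delta^{1/k})$ and $O(\delta^{1/2})$. This gives (b). For (c), take $\mathcal P=\RR KG$. The operators $GG$ and $IG$ are convolutions in time with $tS(t)$ and $\int_0^tS(\tau)d\tau$. Both kernels are bounded from $L^1$ to $L^k$, uniformly in $t\le T$. Thus $\|GGF(s)\|_{L^k}+\|IGF(s)\|_{L^k}\le C\|F\|_{1,s}$.
\end{proof}

\subsection{Stochastic Tide Model}
Put $Y_0=S(\cdot)u_0+G(f-g\nabla z_0)$ and $\Xi(t)=\int_0^tS(t-s)\,dL(s)$.

\begin{definition}\label{sol}
A solution of \eqref{e1}--\eqref{e3} is a pair $(u,z)$ such that, almost surely, $u\in L^2(\OO_T)$, $z=z_0-\Div(hIu)$ and
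\begin{equation}\label{mild}
u=Y_0+\Xi+Ku-G(\gamma b(u+w^0)).
\end{equation}
\end{definition}
Such a pair satisfies \eqref{e1}--\eqref{e2} in distributions. For the total flow $w=u+w^0$, equation \eqref{mild} reads
\begin{equation}\label{fix}
w+\RR G(\gamma b(w))=X,\qquad X=w^0+\RR(Y_0+\Xi).
\end{equation}
If $L$ is an $\mathbb L^2$-valued L\'evy process, possibly zero, there is a unique \emph{energy solution}, with $u\in L^\infty(0,T;\mathbb L^2)\cap L^2(0,T;\mathbb H^1_0)$ and $z\in C([0,T];L^2)$. This is \cite[Theorem 1.1]{AMM}, see also \cite{MMS}; the finitely many large jumps are added by restarting the equation. Energy solutions satisfy \eqref{mild}, and $u\in L^4(\OO_T)$ by Ladyzhenskaya's inequality. We need the usual energy estimate in the following form.

\begin{lemma}\label{energy}
Let $\B\in L^4(\OO_T)$ be a field of non-negative symmetric matrices. An energy solution of
\[
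\partial_tv+Av+\B v+g\nabla\zeta=F_1+F_2+\B F_3,\qquad\partial_t\zeta+\Div(hv)=F_4
\]
satisfies, with $C$ independent of $\B$,
\begin{multline*}
\sup_t\|(v,\zeta)(t)\|_{L^2}^2+\|\nabla v\|_2^2+\|v\|_4^2+\langle\B v,v\rangle\\
\le C\big(\|(v,\zeta)(0)\|_{L^2}^2+\|F_1\|_{4/3}^2+\|F_2\|^2_{L^2(0,T;\mathbb H^{-1})}+\langle\B F_3,F_3\rangle+\|F_4\|_2^2\big).
\end{multline*}
The system \eqref{adj} has a unique energy solution, and with $C$ independent of $w$,
\begin{equation}\label{psi}
\|\psi\|_4^2+\|\Psi\|_2^2+\int_{\OO_T}|w||\psi|^2\le C\|\varphi\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
Test the equations with $v$ and $\zeta$. The coupling terms are at most $C\|\zeta\|_{L^2}\|\nabla v\|_{L^2}$, and $2\B F_3\cdot v\le\B v\cdot v+\B F_3\cdot F_3$. Apply Gronwall's inequality, and absorb $\|F_1\|_{4/3}\|v\|_4$ by Ladyzhenskaya's inequality. The same computation applies to \eqref{adj} and to its Galerkin approximations, since $Db(w)\ge|w|$.
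\end{proof}

\subsection{Preliminaries on Poisson Measures}
For deterministic integrands $F$, with values in $L^3(\OO_T)$ and in $\R^2$ respectively,
\begin{equation}\label{type}
\E\Big\|\int F\,d\tilde N\Big\|_3^2\le C\int\|F\|_3^2\,d\pp,\qquad \E\Big|\int F\,d\tilde N\Big|^q\le C\int|F|^q\,d\pp\quad(1\le q\le2).
\end{equation}
The first bound holds because $L^3$ has type $2$. The second follows by interpolation between $q=1$ and $q=2$.

We also use the Mecke formula \cite[Chapter 4]{LP}: if a property of $(\pp,N+\delta_\pp)$ holds almost surely for almost every $\pp$, then almost surely it holds for $(\pp,N)$ at every atom $\pp$. Finally, let $U=U(N,W)$ be square integrable, and Lipschitz and differentiable along the Cameron--Martin space of $W$, with derivative $D^WU$. The Poisson and Gaussian Poincar\'e inequalities \cite[Chapter 18]{LP}, \cite[Chapter 5]{Bo} and independence give
\begin{equation}\label{poinc}
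\operatorname{Var}U\le\E\int|U(N+\delta_\pp,W)-U(N,W)|^2\,d\pp+\E\|D^WU\|^2 .
\end{equation}

\section{\texorpdfstring{$L^1$}{L1} Estimates and Existence Result}\label{exist}
The first lemma is a vector version of the sign multiplier argument of Brezis and Strauss \cite{BS}.

\begin{lemma}\label{kato}
Let $w_1,w_2,X\in L^2(\OO_T)$, $E\in L^1(\OO_T)$ and $D=\gamma(b(w_1)-b(w_2))$. If $w_1-w_2+G(D+E)=X$, then
\[
\|D\|_{1,t}\le2\|E\|_{1,t}+3\int_{\OO_t}\gamma(|w_1|+|w_2|)|X| .
\]
\end{lemma}
\begin{proof}
Let $\sgn V=V/|V|$, with $\sgn0=0$, and let $j(V)=(|V|^2+\delta^2)^{1/2}-\delta$. For smooth $F$, testing the heat equation with the gradient of the convex function $j$ gives $\int_{\OO_t}F\cdot\nabla j(GF)\ge0$. This extends to $F\in L^1$ by density. Letting $\delta\to0$ gives $\int_{\OO_t}F\cdot\sgn GF\ge0$.

Apply this to $V=w_1-w_2-X=-G(D+E)$. By \eqref{secant}, $D=\gamma\B(V+X)$, so $D\cdot\sgn V\ge\gamma\omega(|V|-2|X|)$. Hence
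\[
\int_{\OO_t}\gamma\omega|V|\le\|E\|_{1,t}+2\int_{\OO_t}\gamma\omega|X|.
\]
It remains to use $|D|\le2\gamma\omega(|V|+|X|)$ and the upper bound for $\omega$.
\end{proof}

\begin{lemma}\label{stab}
Let $1<q<2$ and $\Lambda>0$. Let $w_i,X_i\in L^2(\OO_T)$ and $E\in L^1(\OO_T)$ satisfy
\[
w_1+\RR G(\gamma b(w_1))=X_1,\qquad w_2+\RR G(\gamma b(w_2)-E)=X_2 .
\]
\begin{enumerate}
\item[(a)] If $\|w_1\|_q,\|w_2\|_q\le\Lambda$, then
\[
\|b(w_1)-b(w_2)\|_1\le C_\Lambda\big(\|E\|_1+(\|w_1\|_2+\|w_2\|_2)\|X_1-X_2\|_2\big).
\]
\item[(b)] There is $\delta_\Lambda>0$ such that, if $X_1=X_2$, $\|w_2\|_q\le\Lambda$ and $\|E\|_1\le\delta_\Lambda$, then $\|w_1-w_2\|_q\le C_\Lambda\|E\|_1$.
\end{enumerate}
Both statements hold on every $\OO_t$, $t\le T$, with the same constants.
\end{lemma}
\begin{proof}
With $D$ as above, $w_1-w_2+G(D+E)=X_1-X_2-\mathcal P(D+E)$. Let $\kappa$ be the bracket in (a) and $k=q/(q-1)$. Lemma \ref{kato}, H\"older's inequality and Lemma \ref{lin}(c) give
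\[
\|D\|_{1,t}^k\le C\kappa^k+C\Lambda^k\int_0^t\big(\|D\|_{1,s}+\|E\|_{1,s}\big)^k\,ds .
\]
Gronwall's inequality proves (a).

For (b), let $t$ be the largest time with $\|w_1-w_2\|_{q,t}\le1$. Apply (a) on $\OO_t$ with $\Lambda+1$. Since $w_1-w_2=-\RR G(D+E)$ and $\RR G$ maps $L^1$ to $L^q$, we get $\|w_1-w_2\|_{q,t}\le C_\Lambda\|E\|_1$. This is less than $1$ if $\delta_\Lambda$ is small, so $t=T$.
\end{proof}

\begin{proposition}\label{wp}
For each $X\in L^2(\OO_T)$, the equation $w+\RR G(\gamma b(w))=X$ has a unique solution $w\in L^2(\OO_T)$. The map $X\mapsto w$ is causal, it is H\"older continuous with exponent $1/2$ on bounded sets, and
\begin{equation}\label{apriori}
\|w\|_2\le C\|X\|_2 .
\end{equation}
\end{proposition}
\begin{proof}
A solution satisfies $w+G(\gamma b(w))=(1-K)X+Kw$. Lemma \ref{kato} with $w_2=0$ gives $\|w\|_{2,t}\le C\|(1-K)X+Kw\|_{2,t}$. Lemma \ref{lin}(a) and Gronwall's inequality then give \eqref{apriori}. By \eqref{secant}, $|w_1-w_2|^2\le8|b(w_1)-b(w_2)|$. So Lemma \ref{stab}(a) gives uniqueness, causality and the H\"older estimate. For $X\in C_c^\infty(\OO_T)$, a solution is $w=u+X$, where $u$ is the deterministic energy solution with $w^0=X$ and all other data zero. The general case follows by density.
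\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
The spectral theorem gives $\int_0^\infty\|S(t)v\|_{L^2}^2dt=\|v\|^2_{\mathbb H^{-1}}/(2\alpha)$. Write $L$ as the sum of a drift, finitely many jumps and a square integrable martingale. This identity, together with the It\^o isometry for the martingale, shows that $\Xi\in L^2(\OO_T)$ almost surely. Apply Proposition \ref{wp} to \eqref{fix}. The solution is adapted because the solution map is causal and continuous.
\end{proof}

\section{Non-existence for L\'evy White Noise}\label{nonexist}
\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Realise $\xi$ as a measurable $H^{-2}(\R^3)$-valued function of $(N,W)$, so that adding an atom $\pp$ adds $m\delta_{(s,y)}$.

\textbf{Step I: Elimination of the elevation.}
Suppose there is a solution near the closure of a cylinder $\mathcal C=(t_0,t_1)\times B$. By \eqref{e2}, the distribution $z+\Div(h\int_{t_0}^tu)$ does not depend on $t$. Consequently, for all test fields $\eta$ on $\mathcal C$ with $\int\eta\,dt=0$,
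\begin{equation}\label{struct}
\xi(\eta)=\int_{\mathcal C}\big(F_0\cdot\eta+F_1\cdot\partial_t\eta+F_2\cdot\nabla^2\eta\big),
\end{equation}
where $F_0\in L^1(\mathcal C)$ and $F_1,F_2\in L^2(\mathcal C)$ do not depend on $\eta$. Fix $\chi\in C_c^\infty(\R^3)$ with $\chi=1$ near the origin and $\int\chi\,dt=0$. Put $\chi_\delta(t,x)=\chi(t/\delta^2,x/\delta)$.

\textbf{Step II: Atoms.}
We use a logarithmic cut-off, as in the scalar theory \cite{BF,BP}. For small $\vartheta>0$, the derivatives of the functions $\chi_{\vartheta^k}$, $k\ge1$, have disjoint supports. The norms of $\partial_t\chi_\delta$ and $\nabla^2\chi_\delta$ in $L^2(\R^3)$ do not depend on $\delta$. Hence $\eta_n=n^{-1}\sum_{k=n+1}^{2n}\chi_{\vartheta^k}$ satisfies
\[
\eta_n(0)=1,\qquad|\eta_n|\le C,\qquad\int_{\R^3}\big(|\partial_t\eta_n|^2+|\nabla^2\eta_n|^2\big)=C/n .
\]
Its support shrinks to the origin and has measure $O(\vartheta^{4n})$. Let $e$ be a coordinate vector and $\eta_n^{s,y}=e\,\eta_n(\cdot-s,\cdot-y)$. If \eqref{struct} holds, then $\xi(\eta_n^{s,y})\to0$ for every $(s,y)\in\mathcal C$.

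For fixed $(s,y)$, the first two terms of \eqref{xi} at $\eta_n^{s,y}$ have variance $O(\vartheta^{4n})$, and the third is eventually zero. So $\xi(\eta_n^{s,y})\to0$ almost surely. By the Mecke formula, almost surely $\xi(\eta_n^{s,y})\to e\cdot m$ at every atom $(s,y,m)$. Since $m\ne0$, the cylinder contains no atom. If $\lambda$ is infinite, the atoms are dense and the proof is complete.

\textbf{Step III: The Gaussian part.}
Let $\lambda$ be finite and $Qe\cdot e>0$. Every non-empty open set contains a rational cylinder without atoms, and there $\xi-W$ is constant. It is thus enough to exclude \eqref{struct} for $W$ on a fixed cylinder.

For $\delta=2^{-k}$, place in $\mathcal C$ a number $\asymp\delta^{-4}$ of translates $\eta^j$ of $e\chi_\delta$ with disjoint supports. The variables $W(\eta^j)$ are independent Gaussians with variance $\asymp\delta^4$. Therefore $\delta^2\sum_j|W(\eta^j)|$ has mean $\asymp1$ and variance $O(\delta^4)$, and its lower limit is positive almost surely. On the other hand, the same expression formed from the right side of \eqref{struct} is at most
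\[
C\big(\delta^2\|F_0\|_{L^1(\mathcal C)}+\|F_1\|_{L^1(\mathcal C)}+\|F_2\|_{L^1(\mathcal C)}\big).
\]
It tends to zero for smooth $F_1,F_2$ by integration by parts, and hence for all $F_1,F_2$ by density. This is a contradiction.
\end{proof}

\section{Response to a Single Impulse}\label{impulse}
We need the asymptotics of \cite{GV,GKS} uniformly in the initial mass. A proof is given in the Appendix.

\begin{lemma}\label{scalar}
Let $\partial_t\phi=\Delta\phi-\phi^2$ in $\R^2$ and $\phi(0)=a\rho$. Put $\mathcal M(t)=\int\phi(t)$ and $\mu(t)=(1/a+\log(e^2+t))^{-1}$. For each $a_*>0$, uniformly in $0<a\le a_*$,
\[
\mathcal M(t)+(1+t)\|\phi(t)\|_{L^\infty}+\frac1{1+t}\int|x|^2\phi(t)\le C\mu(t),
\]
and $1/\mathcal M(t)=1/a+(1+o(1))(\log t)/(8\pi)$ as $t\to\infty$.
\end{lemma}

From now on $\ep$ is small and $a=|m|\le m_*$, where $m_*\ge1$ is fixed. Constants may depend on $m_*$, but not on $\ep$ or $\pp$. Note that $a\le m_*\ell\,\mm$.

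For $\kappa>0$ let $\phi^\kappa$ solve $\partial_t\phi=\alpha\Delta\phi-\kappa\phi^2$ in $\R^2$ with initial value $a\rho_\ep^0$. It equals $\alpha\kappa^{-1}\ep^{-2}\phi(\alpha t/\ep^2,x/\ep)$, where $\phi$ is the solution in Lemma \ref{scalar} with initial mass $\kappa a/\alpha$. Set $a_t=a$ for $t<\ep$ and $a_t=\mm$ for $t\ge\ep$. Then
\begin{gather}
\|\phi^\kappa(t)\|_{L^k}\le Ca_t(t+\ep^2)^{1/k-1},\qquad\int|x|^2\phi^\kappa(t)\le Ca_t(t+\ep^2),\label{sc1}\\
\int\phi^\kappa(1/\ell)=\Big(\frac1a+(1+o(1))\frac{\kappa\ell}{4\pi\alpha}\Big)^{-1},\label{sc2}
\end{gather}
uniformly in $a$. Let $\hat\phi=\phi^{\kappa_0}$ with $\kappa_0=\frac18\min\gamma$. We regard it as a function on $(0,T)\times\R^2$, extended by zero. For $k<\infty$ and $1\le q<2$, integration of \eqref{sc1} gives
\begin{gather}
\|\hat\phi\|_{L^1(0,T;L^k)}+\|\hat\phi\|_{L^q(\R^3)}\le C\mm,\qquad\iint(t+|x|^2)^{1/2}\hat\phi^2\le C\mm^2,\label{sc3}\\
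\iint\min(\hat\phi^2,\hat\phi^q)\le C\mm^2\log(e/\mm).\label{sc4}
\end{gather}
In \eqref{sc3} the times $t<\ep$ contribute a positive power of $\ep$, which absorbs the factor $a/\mm\le m_*\ell$. In \eqref{sc4} the spatial integral is at most $C\min(a_t^2/t,a_t^qt^{1-q})$. Where $a_t=\mm$ we split the time integral at $t=\mm$. Where $a_t\ne\mm$ we have $t<\ep$ and $\mm=1/\ell$, and the contribution is $O(\ep^{2-q})$.

For $\pp=(s,y,m)$ let $\phi_\pp$ solve $\partial_t\phi=\alpha\Delta\phi-\gamma\phi^2$ in $\OO$, with zero boundary values and $\phi_\pp(0)=a\rho_\ep^y$. Define $\Phi_\pp(t)=1_{t>s}\,\phi_\pp(t-s)\,m/|m|$. By Duhamel's formula and comparison,
\begin{equation}\label{Phi}
\Phi_\pp+G(\gamma b(\Phi_\pp))=1_{t>s}S(t-s)m\rho_\ep^y,\qquad|\Phi_\pp(t,x)|\le\hat\phi(t-s,x-y).
\end{equation}

\begin{proposition}\label{one}
Let $\tilde\varphi\in L^3(\OO_T)$, $\psi=G^*\tilde\varphi$ and $e_\ep(\pp)=\langle\Phi_\pp,\tilde\varphi\rangle-\psi(s,y)\cdot M_\ep(y,m)$. Then $|e_\ep|\le C\mm$, and $\sup_{0<|m|\le m_*}|e_\ep(\pp)|/\mm\to0$ for every $(s,y)\in\OO_T$.
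\end{proposition}
\begin{proof}
By \eqref{young} and density, $\psi$ is bounded and continuous. The first assertion follows from \eqref{sc3} and $|M_\ep|\le C\mm$. Fix $(s,y)$ and put $\tau=1/\ell$. Duhamel's formula from time $s+\tau$ gives
\[
\langle\Phi_\pp,\tilde\varphi\rangle=\int_s^{s+\tau}\!\!\int_\OO\Phi_\pp\cdot\tilde\varphi+\int_\OO(\Phi_\pp\cdot\psi)(s+\tau)-\int_{s+\tau}^T\int_\OO\gamma b(\Phi_\pp)\cdot\psi .
\]
The first term is $o(\mm)$ by H\"older's inequality and \eqref{sc3}. The last is $O(\mm^2\log\ell)=o(\mm)$ by \eqref{sc1}. By the second moment bound in \eqref{sc1}, the middle term is
\[
\psi(s,y)\cdot\frac m{|m|}\int_\OO\phi_\pp(\tau)+o(\mm).
\]

To compute this mass, choose a disc $B\Subset\OO$ centred at $y$, and let $\kappa_-$ and $\kappa_+$ be the infimum and supremum of $\gamma$ on $B$. On $(0,\tau)\times\partial B$ the functions $\phi_\pp$ and $\phi^{\kappa_\pm}(\cdot,\cdot-y)$ are dominated by the free heat flow. So they are at most $\eta=Cae^{-c_0\ell}=o(\mm)$ there, for some $c_0>0$. Comparison in $B$ gives
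\[
\phi^{\kappa_+}(\tau,x-y)-\eta\le\phi_\pp(\tau,x)\le\phi^{\kappa_-}(\tau,x-y)+\eta,\qquad x\in B .
\]
Outside $B$ all three functions have mass $o(\mm)$ at time $\tau$. Apply \eqref{sc2} and then shrink $B$. We obtain $\int_\OO\phi_\pp(\tau)=|M_\ep(y,m)|+o(\mm)$, uniformly in $m$.
\end{proof}

\section{Limits of the Regularised Equation}\label{limits}
\subsection{Triviality for an Arbitrary L\'evy White Noise}
Fix $\varphi\in L^\infty(\OO_T;\R^2)$. Let $w$ be the total flow of an energy solution. Let $w^\pp$ be the flow obtained by adding to the noise the jump $m\rho_\ep^y$ at time $s$.

\begin{proposition}\label{addone}
For $|m|\le m_*$, with $C$ independent of $w$, $m$ and $\ep$,
\[
\int_{\OO_T}|\langle w^\pp-w,\varphi\rangle|^2\,ds\,dy\le C\mm^2\big(1+\|w\|_2/\ell\big)^2 .
\]
\end{proposition}
\begin{proof}
\textbf{Step I: The parabolic part.}
Write $w^\pp-w=v_1+v_2$, where $v_1$ vanishes before time $s$ and afterwards solves the monotone Dirichlet problem
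\begin{equation}\label{v1}
\partial_tv_1-\alpha\Delta v_1+\gamma[b(w+v_1)-b(w)]=0,\qquad v_1(s)=m\rho_\ep^y .
\end{equation}
By \eqref{secant}, $[b(w+v_1)-b(w)]\cdot v_1\ge|v_1|^3/8$. Kato's inequality then gives $(\partial_t-\alpha\Delta)|v_1|+\kappa_0|v_1|^2\le0$. Hence $|v_1(t,x)|\le\hat\phi(t-s,x-y)$, whatever $w$ is.

Put $\varrho=t-s+|x-y|^2$ and test \eqref{v1} with $\varrho^{3/2}v_1$. The friction term is non-negative, and $(\partial_t+\alpha\Delta)\varrho^{3/2}\le C\varrho^{1/2}$. So \eqref{sc3} gives
\begin{equation}\label{weight}
\int_s^T\!\!\int_\OO\varrho^{3/2}\big(|\nabla v_1|^2+|v_1|^2\big)\le C|m|^2\ep+C\mm^2\le C\mm^2 .
\end{equation}

\textbf{Step II: Size of the remainder.}
Let $Z=\RR Kv_1$ and $V=v_2-Z$. By Lemma \ref{lin} and \eqref{sc3}, $\|Z\|_4\le C\mm$. Apply $\RR$ to the Duhamel form of \eqref{v1}, and subtract the result from the difference of the equations \eqref{fix} for $w^\pp$ and $w$. Since $\RR v_1=v_1+Z$, this gives
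\[
V+\RR G\big(\gamma\B(V+Z)\big)=0,\qquad\B=\B(w^\pp,w+v_1).
\]
Thus Lemma \ref{energy} applies to $V$, with the matrix $\gamma\B$ and $F_3=-Z$. Integrating the equation for $\hat\phi$ shows that $\|v_1\|_2^2\le m_*/\kappa_0$. Therefore
\[
\|V\|_4^2\le C\|\B\|_2\|Z\|_4^2\le C\mm^2(1+\|w\|_2+\|V\|_4).
\]
It follows that
\begin{equation}\label{v2}
\|v_2\|_4^2\le C\mm^2(1+\|w\|_2).
\end{equation}

\textbf{Step III: Duality.}
The function $v_2$ solves the tide system linearised at $w$, with zero initial data and force
\[
-\beta Jv_1+g\nabla\Div(hIv_1)-\gamma[n_w(v_1+v_2)-n_w(v_1)].
\]
Let $(\psi,\Psi)$ solve \eqref{adj}. This pair does not depend on $\pp$, which allows us to average over $(s,y)$. Testing with it gives
\[
\langle w^\pp-w,\varphi\rangle=\langle v_1,\varphi+\beta J\psi\rangle-\langle\Div(hv_1),\Psi\rangle-\langle\gamma[n_w(v_1+v_2)-n_w(v_1)],\psi\rangle .
\]
We estimate the three terms in $L^2(ds\,dy)$, using \eqref{psi} throughout.

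The first is at most $C\|v_1\|_{4/3}\le C\mm$. By \eqref{weight}, the square of the second is at most $C\mm^2\int_s^T\int_\OO\varrho^{-3/2}|\Psi|^2$. The kernel $(t+|x|^2)^{-3/2}$ is integrable on $(0,T)\times\R^2$, so the second term has norm at most $C\mm$. By \eqref{quad}, the third is at most
\[
C\|v_2\|_4\,\|\hat\phi(\cdot-s,\cdot-y)\psi\|_{4/3}+C\|v_2\|_4^2 .
\]
Young's inequality, applied to $\hat\phi^{4/3}\in L^1$ and $|\psi|^{4/3}\in L^{3/2}$, gives
\[
\int_{\OO_T}\|\hat\phi(\cdot-s,\cdot-y)\psi\|_{4/3}^2\,ds\,dy\le\|\hat\phi\|^2_{L^{4/3}(\R^3)}\|\psi\|_2^2\le C\mm^2 .
\]
By \eqref{v2}, the third term has norm at most $C\mm^2(1+\|w\|_2)$. Since $\mm\le1/\ell$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $U=\langle u_\ep,\varphi\rangle$ and $w=u_\ep+w^0$. Until the last step, assume that $\lambda$ is supported in $\{|m|\le m_*\}$.

\textbf{Step I: The jumps.}
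The It\^o isometry gives $\E\|\Xi\|_2^2\le C+C\int_0^T(t+\ep^2)^{-1}dt\le C\ell$. Also $\|Y_0\|_2\le C\ell$. So \eqref{apriori} gives $\E\|w\|_2^2\le C\ell^2$. By Proposition \ref{addone}, the first term on the right of \eqref{poinc} is at most $C\sigma_\ep^2$.

\textbf{Step II: The Gaussian part.}
Suppose $Q\ne0$. Shifting $W$ by $Q^{1/2}k$, with $k\in L^2(\OO_T)$, adds a force $k_\ep$ with $\|k_\ep\|_2\le C\|k\|_2$. By \eqref{secant} and Lemma \ref{energy}, $w$ changes by at most $C\|k\|_2$ in $L^4(\OO_T)$. Testing with the solution of \eqref{adj} shows that $U$ changes by $\langle k_\ep,\psi\rangle+O(\|k\|_2^2)$. Hence \eqref{poinc} applies, and $\|D^WU\|\le C\|\psi\|_2$. For every $\Lambda>0$, \eqref{psi} gives
\begin{equation}\label{psismall}
\|\psi\|_2^2\le C/\Lambda+C\,\big|\{|w|\le\Lambda\}\big|^{1/2}.
\end{equation}
We claim that the expected measure of $\{|w|\le\Lambda\}$ tends to zero.

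With $F=\beta Ju_\ep+\gamma b(w)$, equation \eqref{mild} reads
\[
w=w^0+Y_0+\Xi+gG_2(hIu_\ep)-GF .
\]
For $t>\ep$, replace $GF(t)$ by $S(\ep)GF(t-\ep)$ and $G_2(hIu_\ep)(t)$ by $G_2(hIu_\ep)(t-\ep)$, and call the result $w'$. Since $G_2$ commutes with delays, the $L^1$ norm of $w-w'$ is at most $C\ep(\|F\|_1+\|u_\ep\|_2)$. Its expectation is $O(\ep\ell^2)$.

By causality, $w'(t,x)$ is the sum of
\[
\int_{t-\ep}^t\int_\OO\big(S(t-s)\rho_\ep^y\big)(x)\,W(ds,dy)
\]
and a variable independent of this integral. Fix $x\in\OO$. For small $\ep$ and $\ep^2\le\tau\le\ep$, the function $y\mapsto(S(\tau)\rho_\ep^y)(x)$ has mass at least $1/2$ in a disc of radius $C\sqrt\tau$. Its squared $L^2$ norm is therefore at least $c_0/\tau$. So the Gaussian integral has covariance at least $c_0\ell Q$, and $P(|w'(t,x)|\le\Lambda+1)\to0$. The claim follows by dominated convergence and Markov's inequality. By \eqref{psismall}, $\E\|\psi\|_2^2\to0$.

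We have shown that $\operatorname{Var}U\to0$, and that $\operatorname{Var}U\le C\sigma_\ep^2$ if $Q=0$.

\textbf{Step III: Large jumps.}
For general $\lambda$, let $U^*$ be obtained by deleting the atoms with $|m|>m_*$. Then $P(U\ne U^*)\to0$ as $m_*\to\infty$, uniformly in $\ep$. Once this probability is below $1/4$, Chebyshev's inequality places every median of $U$ within $2(\operatorname{Var}U^*)^{1/2}$ of $\E U^*$. Both assertions follow.
\end{proof}

\subsection{The Limit and its Fluctuations}
\begin{proof}[Proof of Theorem \ref{T3}]
By symmetry, deleting the atoms with $|m|>m_*$ changes none of the random variables in the theorem, outside an event of arbitrarily small probability. So assume that $\lambda$ is supported in $\{|m|\le m_*\}$. Fix $3/2\le q<2$ and put
\[
\bar w=\bar u+w^0,\qquad n=n_{\bar w},\qquad\theta_\ep=\int\mm^2\log(e/\mm)\,\lambda(dm)\ge\sigma_\ep^2 .
\]
Under the hypothesis of (i), $\theta_\ep\to0$ by dominated convergence. Under that of (ii), the Cauchy--Schwarz inequality and dominated convergence give $\theta_\ep=o(\sigma_\ep)$.

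\textbf{Step I: Superposition of nonlinear impulses.}
Define
\[
Y=\int\Phi_\pp\,\tilde N(d\pp),\qquad\Sigma=\int b(\Phi_\pp)\,N(d\pp).
\]
For fixed $\ep$ we have $\int\|\Phi_\pp\|_2^2\,d\pp<\infty$. So $Y\in L^2(\OO_T)$, and $\Sigma$ converges absolutely in $L^1(\OO_T)$. Since $\Phi_\pp$ is odd in $m$, the compensator of $\Sigma$ vanishes. Integrating \eqref{Phi} gives
\begin{equation}\label{sup}
Y+G(\gamma\Sigma)=\Xi .
\end{equation}

Fix $(t,x)$. By \eqref{sc4}, $\int\min(|\Phi_\pp|^2,|\Phi_\pp|^q)(t,x)\,d\pp\le C\theta_\ep$. Split $Y(t,x)=Y'+Y''$ according to whether $|\Phi_\pp(t,x)|\le1$ or not. The two parts are independent. By symmetry, $Y''$ is the finite sum of the values $v_i=\Phi_{\pp_i}(t,x)$ of modulus greater than $1$. Let $\Sigma'$ be the sum of the squared moduli of the other values. By \eqref{type} and the moment formulas for Poisson sums,
\[
\E|Y'|^2+\E\Sigma'+\E\sum_i|v_i|+\E|Y''|^q\le C\theta_\ep,\qquad\E\sum_{i\ne j}|v_i||v_j|\le C\theta_\ep^2 .
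\]
Pass from $n(Y)$ to $n(Y'')$, then to $b(Y'')$, and then to $\sum_ib(v_i)$. By \eqref{quad},
\[
|n(Y)-\Sigma|\le C\Big(|Y'|^2+(|Y'|+|\bar w|)\sum_i|v_i|+\sum_{i\ne j}|v_i||v_j|+\Sigma'\Big).
\]
Taking expectations and integrating over $\OO_T$, we find
\begin{equation}\label{Ybd}
\E\|Y\|_q^q\le C\theta_\ep^{q/2},\qquad\E\|n(Y)-\Sigma\|_1\le C\theta_\ep .
\end{equation}

\textbf{Step II: An approximate solution.}
Let $\mathsf D=\gamma Db(\bar w)\in L^4(\OO_T)$ and $K'=K-G\mathsf D$. Put
\[
v=(1-K')^{-1}Y=Y+Z,\qquad Z=(1-K')^{-1}K'Y .
\]
By \eqref{young}, $\|G\mathsf D\Phi_\pp\|_3\le C\|\mathsf D\|_4\|\Phi_\pp\|_{7/4}$, because $\frac14+\frac47-\frac13<\frac12$. Together with Lemma \ref{lin}(a) and \eqref{sc3}, this gives $\|K'\Phi_\pp\|_3\le C\mm$. Hence $\E\|Z\|_3^2\le C\sigma_\ep^2$, by \eqref{type} and Lemma \ref{lin}(b).

By \eqref{sup}, $v+\RR G(\mathsf Dv+\gamma\Sigma)=\RR\Xi$. Add equation \eqref{fix} for $\bar w$. We see that $\tilde w=\bar w+v$ satisfies
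\[
\tilde w+\RR G(\gamma b(\tilde w)-E)=X,\qquad E=\gamma(n(v)-\Sigma),
\]
with the same $X$ as $u_\ep+w^0$. By \eqref{quad} and \eqref{Ybd},
\[
\|E\|_1\le C\|n(Y)-\Sigma\|_1+C(\|Y\|_{3/2}+\|Z\|_3)\|Z\|_3=O_P(\theta_\ep),
\]
and $\|v\|_q=O_P(\theta_\ep^{1/2})$. So Lemma \ref{stab}(b) applies with probability tending to one. It gives
\begin{equation}\label{exp}
\|u_\ep-\bar u-v\|_q=O_P(\theta_\ep).
\end{equation}
This proves (i).

\textbf{Step III: The first correction.}
Since $(1-K')^{-1}$ is bounded on $L^{3/2}(\OO_T)$, there is $\tilde\varphi\in L^3(\OO_T)$ with $(1-K')^*\tilde\varphi=\varphi$. Written in terms of $G^*\tilde\varphi$, this equation is \eqref{adj} with $w=\bar w$. Hence $\psi=G^*\tilde\varphi$, and
\[
\langle v,\varphi\rangle=\langle Y,\tilde\varphi\rangle=\int\big(\psi\cdot M_\ep+e_\ep\big)\,d\tilde N .
\]
Proposition \ref{one} and dominated convergence in $(s,y)$ give $\int|e_\ep|^2d\pp=o(\sigma_\ep^2)$. With \eqref{exp}, this proves (ii).

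\textbf{Step IV: The two examples.}
We return to the untruncated measure $\lambda$. If it is finite, then $\sigma_\ep\le C/\ell$, the compensator in (ii) vanishes, and $\ell M_\ep(y,m)\to c(y)m/|m|$. This gives the first limit in (iii). If $\lambda(dm)=|m|^{-2-p}dm$, then $\sigma_\ep^2\asymp\ell^{p-2}$ and
\[
\int(\psi\cdot M_\ep)^2\lambda(dm)=\pi|\psi|^2\int_0^\infty\frac{a^{1-p}\,da}{(1+\ell a/c)^2}=\pi\,\Gamma(p)\Gamma(2-p)\Big(\frac c\ell\Big)^{2-p}|\psi|^2 .
\]
Thus $\ell^{1-p/2}\int\psi\cdot M_\ep\,d\tilde N$ has the stated variance. Its integrand is uniformly $O(\ell^{-p/2})$. A second order expansion in the L\'evy--Khintchine formula gives the Gaussian limit.
\end{proof}

\subsection{Concentration of the Elevation}
\begin{proof}[Proof of Theorem \ref{T4}]
Almost surely $\xi=\sum_im_i\delta_{(s_i,y_i)}$ is a finite sum with distinct times $s_i$. Fix such a realisation and write $\Phi_i=\Phi_{\pp_i}$.

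\textbf{Step I: Formation of a spike.}
Let $\phi_i^\ep(t,x)=\ep^2\phi_{\pp_i}(\ep^2t,y_i+\ep x)$, extended by zero in $x$. These functions are dominated by $|m_i|e^{\alpha t\Delta}\rho$. Their domains exhaust $\R^2$ and their absorption coefficients tend to $\gamma(y_i)$. By parabolic compactness and uniqueness they converge pointwise to $\phi_i$. By dominated convergence in the energy identity, they converge in $L^2(0,t_0;H^1(\R^2))$ for each $t_0$.

For $1\le t\le T/\ep^2$, Lemma \ref{scalar} and comparison give $\|\phi_i^\ep(t)\|_{L^k}\le Ct^{1/k-1}/\log(e+t)$. Use Duhamel's formula on $[t/2,t]$ and the scale invariant bound $\|\nabla S(t)\|_{L^k\to L^k}\le Ct^{-1/2}$. For $t\geq 2$ and $1<k<\infty$ we obtain $\|\nabla\phi_i^\ep(t)\|_{L^k}\le Ct^{1/k-3/2}/\log t$. Hence, for $2\le t_0<t_1\le T/\ep^2$,
\[
\Big\|\int_{t_0}^{t_1}\nabla\phi_i^\ep\,dt\Big\|_{L^2}^2\le2\int_{t_0}^{t_1}\!\!\int_\tau^{t_1}\|\nabla\phi_i^\ep(t)\|_{L^4}\|\nabla\phi_i^\ep(\tau)\|_{L^{4/3}}\,dt\,d\tau\le\frac C{\log t_0}.
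\]
The same bound holds for $\phi_i$, so $V_i=\int_0^\infty\nabla\phi_i\,dt$ converges in $L^2(\R^2)$. This field is curl-free. If $m_i\cdot V_i=0$, the Fourier transform would give $V_i=0$. But $\alpha\Div V_i=\gamma(y_i)\int_0^\infty\phi_i^2\,dt-|m_i|\rho$ is positive outside the unit disc. Thus $\zeta_i\ne0$.

Put $\zeta_i^\ep=\ep^{-1}\zeta_i((\cdot-y_i)/\ep)$. Undo the scaling, and note that $I\Phi_i(t)\to0$ in $L^2$ by \eqref{sc3}. We find that $\Div(hI\Phi_i(t))$ is bounded in $L^2(\OO)$, uniformly in $t$ and $\ep$, and that
\begin{equation}\label{spike}
\|\Div(hI\Phi_i(t))+1_{t>s_i}\zeta_i^\ep\|_{L^2}\to0\quad\text{for every }t .
\end{equation}

\textbf{Step II: Relaxation of the spike.}
The space $\Delta C_c^\infty$ is dense in $L^2(\R^2)$. So there are $\Pi_i^\ep\in C_c^\infty(\{|x|<\ep^{-1/2}\})$ with $\Delta\Pi_i^\ep\to\zeta_i$. Let $Z_i=(g/\alpha)(\nabla\Pi_i^\ep)((\cdot-y_i)/\ep)$. These gradient fields are bounded in $\mathbb H_0^1$ and their supports shrink to $y_i$. Hence $Z_i\to0$ in $L^4(\OO)$, and
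\begin{equation}\label{Zi}
\alpha\Div(hZ_i)-gh(y_i)\zeta_i^\ep\to0\ \text{ in }L^2,\qquad\alpha\Delta Z_i-g\nabla\zeta_i^\ep\to0\ \text{ in }\mathbb H^{-1}.
\end{equation}
With $k_i(t)=1_{t>s_i}e^{-gh(y_i)(t-s_i)/\alpha}$, define
\[
\tilde u=\bar u+\sum_i(\Phi_i+k_iZ_i),\qquad\tilde z=\bar z+\sum_i\big((k_i-1_{t>s_i})\zeta_i^\ep-\Div(hI\Phi_i)\big).
\]
Insert this pair into \eqref{e1}--\eqref{e2} with $L=L_\ep$. The errors in the jumps are the $Z_i$, which tend to zero in $L^2$. Between the jumps, the error in \eqref{e2} tends to zero in $L^2(\OO_T)$ by \eqref{Zi}. In \eqref{e1}, the viscous and pressure errors together tend to zero in $L^2(0,T;\mathbb H^{-1})$ by \eqref{spike} and \eqref{Zi}. The remaining linear errors tend to zero in $L^{4/3}(\OO_T)$.

With $\bar w=\bar u+w^0$, \eqref{quad} bounds the friction error by a sum of products
\[
|\bar w||\Phi_i|,\qquad|\Phi_i||\Phi_j|\ \ (i\ne j),\qquad|Z_i|\,(|\bar w|+|\Phi_j|+|Z_j|).
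\]
Each $\Phi_i$ is bounded in $L^2(\OO_T)$, vanishes for $t<s_i$, and tends to zero uniformly on $\{t\ge s_i+\delta\}$ for every $\delta>0$. Since $\bar w\in L^4(\OO_T)$, all these products tend to zero in $L^{4/3}(\OO_T)$.

Apply \eqref{secant} and Lemma \ref{energy} to $(u_\ep-\tilde u,z_\ep-\tilde z)$ between consecutive jumps. This gives $\sup_t\|z_\ep(t)-\tilde z(t)\|_{L^2}\to0$, and \eqref{spike} completes the proof.
\end{proof}

\appendix
\section{Proof of Lemma \ref{scalar}}
\textbf{Step I: Upper bounds.}
Put $\bar t=e^2+t$ and $\mathcal M_2(t)=\int|x|^2\phi(t)$. We have
\[
\mathcal M'=-\|\phi\|_{L^2}^2,\qquad\mathcal M_2(t)\le a+4\int_0^t\mathcal M,\qquad\mu'=-\mu^2/\bar t .
\]
Since $\mu\le1/2$, we have $(\bar t\mu)'=\mu-\mu^2\ge\mu/2$. Hence $\bar t\mu$ increases, $\int_0^t\mu\le2\bar t\mu(t)$ and $\mu(t/2)\le2\mu(t)$.

Take $\Lambda>\max(72\pi,1+2a_*)$, so that $\mathcal M(0)<\Lambda\mu(0)$. As long as $\mathcal M\le\Lambda\mu$, we have $\mathcal M_2\le9\Lambda\bar t\mu$. Suppose there is a first time at which $\mathcal M=\Lambda\mu$. At that time half of the mass lies in $\{|x|^2\le18\bar t\}$. By the Cauchy--Schwarz inequality,
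\[
\mathcal M'\le-\frac{\mathcal M^2}{72\pi\bar t}<-\frac{\Lambda\mu^2}{\bar t}=\Lambda\mu',
\]
which is impossible. This proves the bounds for $\mathcal M$ and $\mathcal M_2$. The remaining bound follows from
\[
\|\phi(t)\|_{L^\infty}\le\min\big(a\|\rho\|_{L^\infty},\,\mathcal M(t/2)/(2\pi t)\big).
\]

\textbf{Step II: Lower bound.}
Choose $C_0$ with $\|e^{t\Delta}\rho\|_{L^\infty}\le C_0/(1+t)$. Then $(1/a+C_0\log(1+t))^{-1}e^{t\Delta}\rho$ is a subsolution. So $\mathcal M\ge c_0\mu$, and consequently $\mathcal M_2\le C(1+t)\mathcal M$.

\textbf{Step III: The constant.}
Fix $0<\delta<1/2$. By Step I, $\int_{\delta t}^t\|\phi\|_{L^\infty}\to0$ as $t\to\infty$, uniformly in $a$. By comparison, $\phi(t)=(1+o(1))e^{(1-\delta)t\Delta}\phi(\delta t)$, uniformly in $x$ and $a$. The probability measure $\nu=\phi(\delta t)\,dx/\mathcal M(\delta t)$ has second moment at most $C(1+\delta t)$. Therefore
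\[
\frac{8\pi t\,\|\phi(t)\|_{L^2}^2}{\mathcal M(t)^2}=\frac{1+o(1)}{1-\delta}\iint e^{-|x-x'|^2/(8(1-\delta)t)}\,\nu(dx)\nu(dx')=1+O(\delta)+o(1).
\]
As $\delta$ is arbitrary, $(1/\mathcal M)'=(1+o(1))/(8\pi t)$ uniformly in $a$. At all times,
\[
0\le(1/\mathcal M)'\le\|\phi\|_{L^\infty}/\mathcal M\le C/(1+t).
\]
Integration in $t$ completes the proof. \qed

\end{document}
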